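\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\xdag}{x^\dagger}
\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\xs}{x_*^\delta}
\newcommand{\yd}{y^\delta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}

\title[Sparsity regularization with rough bases]{Optimal convergence rates in sparsity regularization with bases that violate the range condition}
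\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The convergence rates for $\ell^q$-regularization, $0<q\le1$, of Anzengruber, Hofmann and Ramlau (2013 {\sl Inverse Problems} {\bf 29} 125002) require basis elements in the range of the adjoint of the forward operator. Later work either removed this condition and obtained rates which are not explicit, or obtained optimal rates for wavelets whose regularity exceeds the smoothing order of the operator. We show that for compactly supported bases of wavelet type no relation between these two orders is needed. For every $0<q\le 1$ and every solution with finite penalty, the error is bounded by the minimax error of an associated diagonal problem. This covers the Haar basis for the Radon transform, for Symm's equation and for integration of any order, as well as infinitely smoothing operators. For power-type decay of the coefficients we prove matching lower bounds. For bases without localization, missing smoothness does reduce the rate, and we determine the exact worst-case exponent.
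\end{abstract}

\maketitle

\section{Introduction}

Tikhonov regularization with an $\ell^q$-penalty on the coefficients with respect to a basis $\{u_k\}_{k\in\N}$ has been a standard method for ill-posed equations $Ax=y$ since \cite{DDD}. Burger, Flemming and Hofmann \cite{BFH} proved convergence rates for non-sparse solutions, assuming $q=1$ and the range inclusions $u_k\in\ran(A^*)$. Anzengruber, Hofmann and Ramlau \cite{AHR} extended these rates to $0<q\le1$ and traced the inclusions back to the smoothness of the basis: if $\|Ax\|$ dominates the norm of $V^*$ in a Gelfand triple $(V,X,V^*)$, then $u_k\in V$ is sufficient. For an operator that smooths by $a$ derivatives, the inclusions force the basis into the Sobolev space $H^a$. This excludes the Haar basis already for the Radon transform. For convolution with an analytic kernel it excludes all compactly supported wavelet bases.

The subsequent literature follows two lines. In the first, the range inclusions were weakened for $q=1$ in \cite{FH,FHV}, until Flemming and Gerth \cite{FG} showed that injectivity and weak$^*$-to-weak continuity suffice for some rate (see also \cite{Fle,GH}). Their rate function contains constants $\gamma_n$ that come from a density argument. For rough bases these have been estimated in particular cases, such as the Haar basis with the simple integration operator \cite{FH}. In the second line, Hohage and Miller \cite{HM,MH21} proved order optimal rates for wavelet regularization of finitely smoothing operators, and \cite{MH22} includes wavelet penalties with $q<1$. The theory in \cite{MH21} assumes that the wavelets characterize $H^{-a}$, so that $\|Ax\|$ is equivalent to a weighted $\ell^2$-norm of the coefficients. The same equivalence is used in the recent statistical analysis \cite{RBHR}. It is a quantitative form of the range inclusions.

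The main aim of this paper is to obtain the rates of the second line for bases which violate the range inclusions. After the preliminaries in Section~\ref{sec:pre}, we extend the rate theorem of \cite{AHR} in Section~\ref{sec:main} to all orthonormal bases, by replacing the $u_k$ in the analysis with nearby elements of $\ran(A^*)$. We then construct such elements, with bounds of the right order, for every local basis of wavelet type. The result, Theorem~\ref{thm:main}, says that $\ell^q$-regularization converges as if the basis diagonalized the operator, however strongly the operator smooths. Section~\ref{sec:opt} contains lower bounds and examples. For smoothing order $a$ in dimension $d$ and coefficients of size $k^{-\mu}$, the optimal exponent of the noise level is
\[
\frac{\mu q-1}{\mu+a/d-1/2},
\]
and it is attained by Haar wavelets for every $a>0$. The estimate in \cite{AHR} gives $(\mu q-1)/(\mu+a/d)$ and needs smooth wavelets. In Section~\ref{sec:nonlocal} we show that localization cannot be omitted, and we find the exact loss without it. Section~\ref{sec:ext} answers a question from \cite{FG} on the constants $\gamma_n$ and comments on nonlinear operators. Like \cite{AHR}, and unlike \cite{MH21}, we consider only solutions with finite penalty and weights bounded away from zero.

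\section{Preliminaries}\label{sec:pre}

Let $A:X\to Y$ be an injective bounded linear operator from a separable real Hilbert space into a Banach space. We fix an orthonormal basis $\{u_k\}_{k\in\N}$ of $X$, an exponent $0<q\le1$ and weights $w_k\ge w_0>0$, and write
\[
x_k=\langle x,u_k\rangle,\qquad \Reg(x)=\sum_{k}w_k|x_k|^q,\qquad \M=\{x\in X:\Reg(x)<\infty\}.
\]
The functional $\Reg$ is subadditive, and $\|x\|^q\le \Reg(x)/w_0$. Hence every bound for $\Reg$ also gives a bound for the norm of $X$. A solution $\xdag\in\M$ is to be recovered from data with $\|A\xdag-\yd\|\le\delta$, where $\delta>0$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ denotes two-sided estimates with such constants.

\subsection{Regularized solutions}
For $p\ge1$ and $\alpha>0$ let $\xad$ be any minimizer of
\[
\tfrac1p\|Ax-\yd\|^p+\alpha\Reg(x).
\]
Minimizers exist, since this functional is coercive and weakly lower semicontinuous. We use the sequential discrepancy principle \cite{AHM,HoMa} with fixed $\tau>1$, $0<\theta<1$ and $\alpha_0>0$. If $\|\yd\|\le\tau\delta$, we put $\xs=0$. Otherwise we put $\xs=\xad$, where $\alpha\in\{\theta^i\alpha_0:i\in\Z\}$ satisfies
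\begin{equation}\label{eq:sdp}
\|A\xad-\yd\|\le\tau\delta<\|Ax^\delta_{\alpha/\theta}-\yd\|.
\end{equation}
Such an $\alpha$ exists. Indeed, comparison with $0$ shows that $\xad\to0$ as $\alpha\to\infty$, and comparison with $\xdag$ gives $\|A\xad-\yd\|^p\le\delta^p+p\alpha\Reg(\xdag)$.

\subsection{Convergence rates}
Suppose that $u_k=A^*f_k$ with $f_k\in Y^*$ whenever $\xdag_k\neq0$. The result of \cite[Sect.~4]{AHR} is a variational inequality and the rate $\Reg(\xs-\xdag)=O(\varphi(\delta))$, where
\begin{equation}\label{eq:old}
\varphi(t)=2\inf_{n\in\N}\Big(\sum_{k>n}w_k|\xdag_k|^q+t^q\sum_{k\le n,\ \xdag_k\ne0}w_k\|f_k\|^q\Big).
\end{equation}
All our upper bounds pass through the next lemma. Its first part refines the splitting in \cite[Lemma~5.1]{BFH}, and its second part is the argument of \cite{HoMa}.

\begin{lemma}\label{lem:rate}
Let $0\le\eps<1/2$, and let $\psi:[0,\infty)\to[0,\infty)$ be non-decreasing with $\psi(\lambda t)\le\lambda\psi(t)$ for $\lambda\ge1$. Suppose that
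\begin{equation}\label{eq:key}
\sum_k w_k\min\{|\xdag_k|,|h_k|\}^q\le\eps\Reg(h)+\psi(\|Ah\|)\qquad\text{for all }h\in\M.
\end{equation}
Then
\begin{equation}\label{eq:vi}
(1-2\eps)\Reg(x-\xdag)\le\Reg(x)-\Reg(\xdag)+2\psi(\|A(x-\xdag)\|)\qquad\text{for all }x\in\M,
\end{equation}
and $\Reg(\xs-\xdag)\le C\psi(\delta)$ for all $\delta>0$, where $C$ depends only on $\eps$, $\tau$ and $\theta$.
\end{lemma}

\begin{proof}
For real numbers $b,b'$ we have $|b+b'|^q\ge\big||b|^q-|b'|^q\big|$, that is,
\[
|b|^q+|b'|^q-|b+b'|^q\le2\min\{|b|,|b'|\}^q.
\]
Applied to the coefficients of $\xdag$ and $h=x-\xdag$, this turns \eqref{eq:key} into \eqref{eq:vi}.

If $\|\yd\|\le\tau\delta$, the error bound follows from \eqref{eq:vi} with $x=0$. Otherwise let $x'=x^\delta_{\alpha/\theta}$ and $\|Ax'-\yd\|=\lambda\delta$, so that $\lambda>\tau$. By minimality of $x'$ and \eqref{eq:vi},
\[
\frac{(\lambda^p-1)\delta^p}{p}\le\frac\alpha\theta\big(\Reg(\xdag)-\Reg(x')\big)\le\frac{2\alpha}\theta\psi(2\lambda\delta)\le\frac{4\alpha\lambda}{\theta}\psi(\delta).
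\]
Since $\lambda/(\lambda^p-1)\le\tau/(\tau-1)$, minimality of $\xad$ gives
\[
\Reg(\xad)-\Reg(\xdag)\le\frac{\delta^p}{p\alpha}\le\frac{4\tau}{\theta(\tau-1)}\psi(\delta).
\]
We insert this and $\|A(\xad-\xdag)\|\le(1+\tau)\delta$ into \eqref{eq:vi}.
\end{proof}

\subsection{The diagonal problem as a benchmark}
The smallest worst-case error that any method $\Phi:Y\to X$ can achieve on a symmetric set $\K\subset\M$ is
\[
e(\delta,\K)=\inf_\Phi\,\sup\{\Reg(\Phi(\yd)-x):x\in\K,\ \|Ax-\yd\|\le\delta\}.
\]
If $\|Ah\|\le\delta$, then the data $\yd=0$ are compatible with both $h$ and $-h$. By subadditivity,
\begin{equation}\label{eq:two}
e(\delta,\K)\ge2^{q-1}\Reg(h)\qquad\text{for all }h\in\K\text{ with }\|Ah\|\le\delta.
\end{equation}
For a sequence $\sigma$ of positive numbers we define
\[
\omega_\sigma(t)=\sup\Big\{\sum_kw_kc_k^q:\ 0\le c_k\le|\xdag_k|,\ \sum_k\sigma_k^2c_k^2\le t^2\Big\}.
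\]
In the diagonal case $\|Ax\|^2=\sum_k\sigma_k^2x_k^2$, inequality \eqref{eq:two} shows that no method has worst-case error below $2^{q-1}\omega_\sigma(\delta)$ on
\[
\K(\xdag)=\{x\in X:|x_k|\le|\xdag_k|\text{ for all }k\}.
\]
The function $\omega_\sigma$ is non-decreasing. It is concave, because a concave function is maximized under constraints that are jointly convex in $(c_k)$ and $t$. H\"older's inequality gives, for every $S\subset\N$,
\begin{equation}\label{eq:holder}
\omega_\sigma(t)\le\sum_{k\notin S}w_k|\xdag_k|^q+t^q\Big(\sum_{k\in S}\pi_k\Big)^{1-q/2},\qquad \pi_k=(w_k\sigma_k^{-q})^{2/(2-q)}.
\end{equation}
In particular $\omega_\sigma(t)\to0$ as $t\to0$.

\section{Relaxed range inclusions and local bases}\label{sec:main}

\subsection{Relaxed range inclusions}
The following notion is modelled on the source sets of Flemming and Hegland \cite[Def.~3.1]{FH}. They use a separate finite system for each truncation index, whereas we need a single infinite system.

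\begin{definition}
Elements $v_k=A^*f_k$, $k\in\N$, form an \emph{$\eps$-substitute} for the basis if
\begin{equation}\label{eq:sub}
\sum_kw_k|\langle u_k-v_k,u_l\rangle|^q\le\eps\,w_l\qquad\text{for all }l\in\N.
\end{equation}
\end{definition}

Substitutes enter only the analysis. The penalty is always formed with the $u_k$.

\begin{theorem}\label{thm:general}
An $\eps$-substitute exists for every $\eps>0$. For any $\eps$-substitute with $0\le\eps<1/2$ and any $\xdag\in\M$, the conclusions of Lemma~\ref{lem:rate} hold with
\[
\psi(t)=\sup_{h\in X,\ \|Ah\|\le t}\ \sum_kw_k\min\{|\xdag_k|,|\langle v_k,h\rangle|\}^q .
\]
Moreover $2\psi\le\varphi$, with $\varphi$ from \eqref{eq:old}. If, for some $B\ge1$,
\begin{equation}\label{eq:bessel}
\sum_k\sigma_k^2\langle v_k,x\rangle^2\le B^2\|Ax\|^2\qquad\text{for all }x\in X,
\end{equation}
then also $\psi\le B\omega_\sigma$.
\end{theorem}

\begin{proof}
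As $A$ is injective, $\ran(A^*)$ is dense. Any $v_k\in\ran(A^*)$ with $w_k\|u_k-v_k\|^q\le\eps w_02^{-k}$ satisfy \eqref{eq:sub}.

Given a substitute, we expand $h\in\M$ in the basis and obtain
\[
\sum_kw_k|\langle u_k-v_k,h\rangle|^q\le\sum_l|h_l|^q\sum_kw_k|\langle u_k-v_k,u_l\rangle|^q\le\eps\Reg(h).
\]
Together with
\[
\min\{|\xdag_k|,|h_k|\}^q\le\min\{|\xdag_k|,|\langle v_k,h\rangle|\}^q+|\langle u_k-v_k,h\rangle|^q
\]
this proves \eqref{eq:key}. Clearly $\psi$ is non-decreasing and $\psi(\lambda t)\le\lambda^q\psi(t)$ for $\lambda\ge1$. The bound $|\langle v_k,h\rangle|\le\|f_k\|\|Ah\|$ gives $2\psi\le\varphi$. Under \eqref{eq:bessel}, the choice $c_k=\min\{|\xdag_k|,|\langle v_k,h\rangle|\}$ shows that $\psi(t)\le\omega_\sigma(Bt)\le B\omega_\sigma(t)$.
\end{proof}

\begin{remark}
Only the $v_k$ with $\xdag_k\ne0$ are needed in this proof. The case $v_k=u_k$, $\eps=0$ therefore contains the result of \cite{AHR}. That injectivity alone gives some rate was shown in \cite{FG} for $q=1$, and in \cite{Gra} for $q<1$ and sparse solutions. As in \cite{FG}, the density argument says nothing about the size of the $f_k$. The real task is to satisfy \eqref{eq:sub} and \eqref{eq:bessel} simultaneously, with $\sigma_k$ of the size of the singular values of $A$.
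\end{remark}

\subsection{Local bases}
In the rest of this section and in Section~\ref{sec:opt}, let $X=L^2(\Omega)$ for a bounded Lipschitz domain $\Omega\subset\R^d$. Functions on $\Omega$ are extended by zero, $\hat g$ is the unitary Fourier transform of $g$, and $\Delta_zg=g(\cdot+z)-g$. Norms of functions without subscript are taken in $L^2(\R^d)$.

\begin{assumption}\label{ass:basis}
There are a partition of $\N$ into levels $\Lambda_0,\Lambda_1,\dots$ and constants $C_0\ge1$ and $0<s\le1$ such that the following holds for all $j\ge0$.
\begin{itemize}
\item[(a)] For $k\in\Lambda_j$, the function $u_k$ vanishes outside a ball $B_k$ of radius $C_02^{-j}$. Every cube of side length $2^{-j}$ meets at most $C_0$ of these balls.
\item[(b)] $\|\Delta_zu_k\|\le C_0(2^j|z|)^s$ for $k\in\Lambda_j$ and $z\in\R^d$.
\item[(c)] $w_k\le C_0w_l$ for $k\in\Lambda_j$ and $l\in\Lambda_i$ with $i>j$.
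\end{itemize}
\end{assumption}

The exponent $s$ may be arbitrarily small, and (b) allows jumps. The Haar basis of a cube satisfies (a) and (b) with $s=1/2$. The boundary-adapted Daubechies wavelets \cite{CDV} of every order and their isotropic tensor products are admissible as well. Item (c) holds for $w_k=1$ and for the Besov weights $w_k=2^{jr}$, $r\ge0$.

\begin{assumption}\label{ass:op}
Let $m:[0,\infty)\to[1,\infty)$ be non-decreasing with $m(2r)\ge\lambda_0m(r)$ for some $\lambda_0>1$ and all $r\ge1$. There is a constant $K$ such that
\begin{equation}\label{eq:lower}
\Big|\int_\Omega xv\Big|\le K\|Ax\|\,\|m(|\cdot|)\hat v\|\qquad\text{for all }x\in X
\end{equation}
holds in one of the following two senses:
\begin{itemize}
\item[(A)] $m(r)=(1+r)^a$ with some $a>0$, and \eqref{eq:lower} holds for all $v\in C_c^\infty(\Omega)$;
\item[(B)] \eqref{eq:lower} holds for all $v\in L^2(\R^d)$ such that $\hat v$ has compact support.
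\end{itemize}
\end{assumption}

Case (A) follows from the hypothesis $\|Ax\|\ge c\|x\|_{V^*}$ of \cite[Sect.~3]{AHR} whenever $V$ contains $C_c^\infty(\Omega)$ and $\|v\|_V\le C\|v\|_{H^a(\R^d)}$ there. Boundary conditions in $V$ thus play no role. Case (B) admits infinitely smoothing operators. We can now state the main result, in which $s$ and $m$ are unrelated.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:basis} and \ref{ass:op} hold, and let $0<q\le1$ and $0<\beta<1$. Then there are constants $L$ and $C$ with the following property. For $k\in\Lambda_j$ put
\begin{equation}\label{eq:sigma}
\sigma_k=2^{-ja}\quad\text{in case (A)},\qquad \sigma_k=1/m(L2^j)\quad\text{in case (B)}.
\end{equation}
Then, for all $\xdag,x\in\M$,
\begin{equation}\label{eq:mainvi}
\beta\,\Reg(x-\xdag)\le\Reg(x)-\Reg(\xdag)+C\omega_\sigma(\|A(x-\xdag)\|),
\end{equation}
and
\begin{equation}\label{eq:mainrate}
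\Reg(\xs-\xdag)\le C\omega_\sigma(\delta)\qquad\text{for all }\delta>0.
\end{equation}
\end{theorem}

The proof rests on two lemmas. We mollify each $u_k$ at a fixed fraction of its own scale, and we correct the result so that its error is orthogonal to all levels up to that of $u_k$. The correction removes the terms of \eqref{eq:sub} in which $u_k$ is finer than $u_l$, whose number grows exponentially with the difference of levels. Neumann series in amalgam spaces, which we use for this purpose, are a familiar tool of sampling theory \cite{AG}. Estimate \eqref{eq:Enorm} below is akin to the linear stable sampling rate of \cite{AHP}. The resulting $f_k$ take the place of the vaguelettes of \cite{Don}, which need not exist here.

Let $Q_j$ be the orthogonal projection of $L^2(\R^d)$ onto $\spn\{u_k:k\in\Lambda_j\}$, and let $P_j=Q_0+\dots+Q_j$. Fix a real even Schwartz function $\rho$ with $\int\rho=1$. In case (A) we choose $\rho$, and in case (B) we choose $\hat\rho$, with support in the unit ball. For a parameter $L\ge2$ put
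\[
\eta_j=\frac{1}{L2^j},\qquad\rho_j=\eta_j^{-d}\rho(\cdot/\eta_j),\qquad\Omega_j=\{t\in\Omega:\operatorname{dist}(t,\partial\Omega)>2\eta_j\},
\]
and define operators on $L^2(\R^d)$ by
\[
S_jg=\rho_j*(1_{\Omega_j}g),\qquad E_j=(I-S_j)P_j.
\]
Until $L$ is fixed, all constants are independent of $j$ and $L$.

\begin{lemma}\label{lem:one}
The function $P_jg$ vanishes outside the $2C_02^{-j}$-neighbourhood of the support of $g$, and
\begin{equation}\label{eq:Enorm}
\|E_j\|\le CL^{-s}.
\end{equation}
\end{lemma}

\begin{proof}
By completeness of the basis, $P_jg=1_\Omega g-\sum_{i>j}Q_ig$. So the first claim follows from Assumption~\ref{ass:basis}\,(a).

At any point at most $2C_0$ of the functions $\Delta_zu_k$, $k\in\Lambda_i$, are non-zero. Hence (b) implies $\|\Delta_zQ_ig\|\le C(2^i|z|)^s\|g\|$. Summing over $i\le j$, we obtain
\begin{equation}\label{eq:bern}
\|\Delta_zg\|\le C(2^j|z|)^s\|g\|\qquad\text{for }g\in\ran(P_j).
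\end{equation}
For such $g$ it follows that
\[
\|g-\rho_j*g\|\le\int|\rho(z)|\,\|\Delta_{-\eta_jz}g\|\,dz\le CL^{-s}\|g\|.
\]
If $t\in\Omega\setminus\Omega_j$, the ball of radius $3\eta_j$ about $t$ contains a ball of radius $\eta_j$ centred on $\partial\Omega$. Since $\Omega$ is Lipschitz, it therefore contains a set of measure at least $c\eta_j^d$ outside $\Omega$, where $g=0$. Thus
\[
|g(t)|^2\le C\eta_j^{-d}\int_{|z|\le3\eta_j}|\Delta_zg(t)|^2\,dz .
\]
Integration in $t$ and \eqref{eq:bern} give $\|1_{\Omega\setminus\Omega_j}g\|\le CL^{-s}\|g\|$. Now \eqref{eq:Enorm} follows from $g-S_jg=(g-\rho_j*g)+\rho_j*(1_{\Omega\setminus\Omega_j}g)$.
\end{proof}

For fixed $j$, let $\chi_n$ be the indicator function of the cube $2^{-j}(n+[0,1)^d)$, and put
\[
|g|_j=\sum_{n\in\Z^d}\|\chi_ng\|^q .
\]
This functional is subadditive, also along series that converge in $L^2$, and $\|g\|^q\le|g|_j$. Decomposing $g=\sum_n\chi_ng$, we obtain from Lemma~\ref{lem:one} and Assumption~\ref{ass:basis}\,(a) that
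\begin{equation}\label{eq:amal}
|P_jg|_j\le C|g|_j,\qquad\sum_{k\in\Lambda_j}|\langle g,u_k\rangle|^q\le C_0|g|_j .
\end{equation}

\begin{lemma}\label{lem:two}
For all $g\in L^2(\R^d)$,
\[
|E_j^*g|_j\le CL^{-sq}|g|_j,\qquad |S_j^*g|_j\le CL^{dq}\sum_n\big(2^{jd/2}\|\chi_ng\|_{L^1}\big)^q .
\]
\end{lemma}

\begin{proof}
By subadditivity we may assume that $g=\chi_{n'}g$ for one index $n'$. Let $M=(d+1)/q$ and $D_n=\max\{|n-n'|_\infty-1,0\}$. We have $S_j^*g=1_{\Omega_j}(\rho_j*g)$ and $|\rho(t)|\le C(1+|t|)^{-M}$. A pointwise estimate of the convolution yields
\begin{equation}\label{eq:kernel}
\|\chi_nS_j^*g\|\le CL^d(1+LD_n)^{-M}\,2^{jd/2}\|g\|_{L^1}.
\end{equation}
As $Mq>d$, summing the $q$-th powers proves the second inequality.

Let $\chi$ be the sum of the $3^d$ functions $\chi_n$ with $D_n=0$, and write
\[
E_j^*g=g_1-g_2,\qquad g_1=P_j(g-\chi S_j^*g),\qquad g_2=P_j\big((1-\chi)S_j^*g\big).
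\]
Since $2^{jd/2}\|g\|_{L^1}\le\|g\|$ and $M\ge d+1$, estimates \eqref{eq:amal} and \eqref{eq:kernel} give $|g_2|_j\le CL^{-q}\|g\|^q$. By Lemma~\ref{lem:one}, $g_1$ is supported in a bounded number of cubes, and
\[
\|g_1\|\le\|E_j^*g\|+\|g_2\|\le CL^{-s}\|g\|.
\]
Hence $|g_1|_j\le CL^{-sq}\|g\|^q$, and the first inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eps=(1-\beta)/2$. By Theorem~\ref{thm:general} it suffices to construct an $\eps$-substitute that satisfies \eqref{eq:bessel}.

\emph{Step 1: Construction.} For large $L$ the two lemmas give $\|E_j\|\le\frac12$ and $|E_j^*g|_j\le\frac12|g|_j$ for all $j$ and $g$. By the Neumann series, $G_j=(I-E_j)^{-1}$ satisfies
\begin{equation}\label{eq:G}
\|G_j\|\le2,\qquad|G_j^*g|_j\le2|g|_j .
\end{equation}
For $k\in\Lambda_j$ define
\[
\tilde v_k=S_jP_jG_ju_k,\qquad v_k=\tilde v_k|_\Omega .
\]
From $P_jS_jP_j=P_j(I-E_j)$ we get $P_j\tilde v_k=u_k$. Consequently
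\begin{equation}\label{eq:tri}
\langle u_k-v_k,u_l\rangle=0\qquad\text{for }k\in\Lambda_j,\ l\in\Lambda_i,\ i\le j.
\end{equation}

\emph{Step 2: Proof of \eqref{eq:sub}.} Let $l\in\Lambda_i$ and $j<i$. Then $P_ju_l=0$, so that $E_j^*u_l=-P_jS_j^*u_l$ and
\[
\langle u_k-v_k,u_l\rangle=-\langle\tilde v_k,u_l\rangle=\langle u_k,G_j^*E_j^*u_l\rangle\qquad\text{for }k\in\Lambda_j.
\]
The function $u_l$ is supported in a bounded number of cubes of side length $2^{-j}$. So $|u_l|_j\le C$, and moreover $\|u_l\|_{L^1}\le C2^{-id/2}$. By \eqref{eq:amal}, \eqref{eq:G} and both inequalities of Lemma~\ref{lem:two},
\[
\sum_{k\in\Lambda_j}|\langle u_k-v_k,u_l\rangle|^q\le2C_0|E_j^*u_l|_j\le C\min\{L^{-s},\,L^d2^{-(i-j)d/2}\}^q .
\]
We sum over $j<i$, using the first entry of the minimum if $i-j\le4\log_2L$ and the second otherwise. With \eqref{eq:tri} and Assumption~\ref{ass:basis}\,(c) we arrive at
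\[
\sum_kw_k|\langle u_k-v_k,u_l\rangle|^q\le C\big(L^{-sq}\log L+L^{-dq}\big)w_l .
\]
We now fix $L$ so large that the right-hand side is at most $\eps w_l$.

\emph{Step 3: Proof of \eqref{eq:bessel}.} Write $m_j=m(L2^j)$. We claim that
\begin{equation}\label{eq:symbol}
\sum_{j\ge0}\frac{m(|\xi|)^2}{m_j^2}\,|\hat\rho(\eta_j\xi)|^2\le C\qquad\text{for all }\xi\in\R^d.
\end{equation}
The terms with $L2^j\ge|\xi|$ are dominated by a geometric series, because there $m_j\ge m(|\xi|)$ and $m_{j+1}\ge\lambda_0m_j$. The remaining terms vanish in case (B). In case (A) they are at most $C(L2^j/|\xi|)^2$, because $m(|\xi|)/m_j\le|\eta_j\xi|^a$ and $|\hat\rho(\eta_j\xi)|\le C|\eta_j\xi|^{-a-1}$. This proves \eqref{eq:symbol}.

For a finitely supported real sequence $(c_k)$ let $v=\sum_kc_k\tilde v_k$. By \eqref{eq:G}, $v$ is a finite sum $\sum_j\rho_j*g_j$, where $g_j$ vanishes outside $\Omega_j$ and $\|g_j\|^2\le4\sum_{k\in\Lambda_j}c_k^2$. By the choice of $\rho$, the function $v$ is admissible in \eqref{eq:lower} in either case. The Cauchy--Schwarz inequality in $j$ and \eqref{eq:symbol} give $\|m(|\cdot|)\hat v\|^2\le C\sum_jm_j^2\|g_j\|^2$. Therefore
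\[
\Big|\sum_kc_k\langle v_k,x\rangle\Big|\le C\|Ax\|\Big(\sum_jm_j^2\sum_{k\in\Lambda_j}c_k^2\Big)^{1/2}.
\]
By duality this is \eqref{eq:bessel} with $\sigma_k=1/m_j$. In case (A) we have $m_j\le(2L)^a2^{ja}$, so \eqref{eq:bessel} holds with the numbers \eqref{eq:sigma}.

Finally, \eqref{eq:bessel} shows that $Ax\mapsto\langle v_k,x\rangle$ is a bounded functional on $\ran(A)$. A Hahn--Banach extension $f_k\in Y^*$ satisfies $v_k=A^*f_k$.
\end{proof}

\begin{corollary}\label{cor:weak}
In the setting of Theorem~\ref{thm:main}, let $\pi_k$ be as in \eqref{eq:holder} and put $t_k=(\sigma_k^2/w_k)^{1/(2-q)}|\xdag_k|$. If, for some $0<r<q$,
\begin{equation}\label{eq:weak}
\sup_{t>0}\ t^r\sum_{k:\,t_k>t}\pi_k<\infty,
\end{equation}
then $\Reg(\xs-\xdag)=O\big(\delta^{2(q-r)/(2-r)}\big)$.
\end{corollary}

\begin{proof}
Take $S=\{k:t_k>t\}$ in \eqref{eq:holder}. Since $w_k|\xdag_k|^q=\pi_kt_k^q$, grouping the indices by $2^{-i-1}t<t_k\le2^{-i}t$ bounds the first term by $Ct^{q-r}$. The second term of the bound for $\omega_\sigma(\delta)$ is at most $C\delta^qt^{-r(1-q/2)}$. Now put $t=\delta^{2/(2-r)}$.
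\end{proof}

For $q=1$ and case (A), condition \eqref{eq:weak} defines the maximal spaces $k_r$ of Miller and Hohage \cite{MH21}, and the rate is theirs. The corollary shows that this rate does not need their restriction on the regularity of the wavelets.

\section{Order optimality and examples}\label{sec:opt}

\subsection{Order optimality}
Lower bounds require the counterpart of \eqref{eq:lower}, namely
\begin{equation}\label{eq:upper}
\|Ax\|\le C\,\|\hat x/m(|\cdot|)\|\qquad\text{for all }x\in X.
\end{equation}
We say that the basis is \emph{naturally ordered} if $k\asymp2^{jd}$ for $k\in\Lambda_j$, as in the usual numbering of wavelets. For $\mu>1/q$ let
\[
\K_\mu=\{x\in X:|x_k|\le k^{-\mu}\text{ for all }k\}.
\]
By $e_*(\delta,\K)$ we denote the supremum of $\Reg(\xs-\xdag)$ over $\xdag\in\K$ and all admissible data. Clearly $e\le e_*$.

\begin{theorem}\label{thm:opt}
Let Assumptions~\ref{ass:basis} and \ref{ass:op} and inequality \eqref{eq:upper} hold.
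\begin{itemize}
\item[(i)] Let $w_k=1$ and let the basis be naturally ordered. Then, as $\delta\to0$,
\[
e_*(\delta,\K_\mu)\asymp e(\delta,\K_\mu)\asymp
\begin{cases}
\delta^{\frac{\mu q-1}{\mu+a/d-1/2}}&\text{in case (A)},\\[1mm]
(\log\frac1\delta)^{-d(\mu q-1)}&\text{in case (B) with }m(r)=e^{\kappa r},\ \kappa>0.
\end{cases}
\]
The lower bounds hold for every orthonormal basis of $L^2(\Omega)$.
\item[(ii)] In case (A), suppose that the $u_k$ with $k\notin\Lambda_0$ are orthogonal to all polynomials of degree less than some integer $N>a$. Then
\[
e_*(\delta,\K(\xdag))\asymp e(\delta,\K(\xdag))\asymp\omega_\sigma(\delta),
\]
uniformly in $\xdag\in\M$ and $\delta>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For $\xdag\in\K_\mu$, estimate \eqref{eq:holder} with $S=\{1,\dots,n\}$ gives
\[
\omega_\sigma(\delta)\le Cn^{1-\mu q}+\delta^qn^{1-q/2}\max_{k\le n}\sigma_k^{-q}.
\]
In case (A) we have $\sigma_k^{-1}\le Ck^{a/d}$ and take $n\asymp\delta^{-1/(\mu+a/d-1/2)}$. In case (B) we have $\sigma_k^{-1}\le\exp(Ck^{1/d})$ and take $n=\lfloor c(\log\frac1\delta)^d\rfloor$ with small $c$. The upper bounds now follow from \eqref{eq:mainrate}.

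For the lower bounds we use an extreme point argument that is classical in the theory of widths (cf.~\cite{Pin}). Let $M\in\N$ and $n=M^d$. The elements of $\spn\{u_1,\dots,u_{2n}\}$ that are orthogonal to all polynomials of degree less than $M$ form a space $Z$ of dimension at least $n$. Let $g$ be an extreme point of $\{g\in Z:\max_k|g_k|\le1\}$. Then $|g_k|=1$ for at least $n$ indices. Otherwise some non-zero element of $Z$ would vanish at all such indices, and $g$ could be perturbed by it in both directions. Hence $\Reg(g)\ge n$ and $\|g\|\le\sqrt{2n}$.

Let $\Omega$ lie in the ball of radius $R_0$ about the origin. Taylor's formula for the exponential function gives
\[
|\hat g(\xi)|\le C\frac{(R_0|\xi|)^M}{M!}\|g\|\le Ce^{-M}\|g\|\qquad\text{for }|\xi|\le c_0M,\quad c_0=\frac{1}{e^2R_0}.
\]
Splitting the integral in \eqref{eq:upper} at $|\xi|=c_0M$, we obtain
\begin{equation}\label{eq:flat}
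\|Ag\|\le C\sqrt n\,\big(M^{d/2}e^{-M}+1/m(c_0M)\big).
\end{equation}
So $h=(2n)^{-\mu}g$ belongs to $\K_\mu$ and satisfies $\Reg(h)\ge cn^{1-\mu q}$. In the two cases, $\|Ah\|$ is at most $Cn^{1/2-\mu-a/d}$ and $Ce^{-cM}$, respectively. We choose the smallest $M$ for which this bound is at most $\delta$, and apply \eqref{eq:two}.

(ii) The function $\omega_\sigma$ is monotone in the numbers $|\xdag_k|$, so \eqref{eq:mainrate} gives the upper bound. For the lower bound, polynomial approximation on the balls $B_k$ and their bounded overlap yield $\|Q_jv\|\le C2^{-jN}\|v\|_{H^N(\R^d)}$. We apply this to the part of $v$ with frequencies $|\xi|\le2^j$, and use $\|Q_j\|\le1$ for the rest. Since $0<a<N$, we find
\[
\sum_j2^{2ja}\|Q_jv\|^2\le C\int\sum_j2^{2ja}\min\{1,2^{-j}(1+|\xi|)\}^{2N}|\hat v(\xi)|^2d\xi\le C\|v\|_{H^a(\R^d)}^2 .
\]
By duality and \eqref{eq:upper}, $\|Ax\|^2\le C_1^2\sum_k\sigma_k^2x_k^2$ with some $C_1\ge1$. If $(c_k)$ is admissible in the definition of $\omega_\sigma(\delta)$, then \eqref{eq:two} applies to $h=C_1^{-1}\sum_kc_ku_k$. Hence $e(\delta,\K(\xdag))\ge2^{q-1}C_1^{-q}\omega_\sigma(\delta)$.
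\end{proof}

If \eqref{eq:upper} holds with $m(r)=(1+r)^a$, then by duality all elements of $\ran(A^*)$ are restrictions of functions in $H^a(\R^d)$. For $a\ge1/2$ the range inclusion therefore fails for every non-constant Haar function. The next two subsections revisit operators considered in \cite{AHR}.

\subsection{The Radon transform and Symm's equation}
Let $\Omega\subset\R^2$ be a square. The Radon transform $A:L^2(\Omega)\to L^2(S^1\times\R)$ satisfies $\|Ax\|\asymp\|x\|_{H^{-1/2}(\R^2)}$ (see \cite[Sect.~II.5]{Nat}). So (A) and \eqref{eq:upper} hold with $a=1/2$. Both parts of Theorem~\ref{thm:opt} apply to the Haar basis, the second with $N=1$. Thus Haar wavelet regularization is order optimal on $\K(\xdag)$ for every $\xdag\in\M$.

For an analytic boundary curve whose logarithmic capacity differs from one, Symm's operator on $L^2(0,2\pi)$ satisfies $\|Ax\|\asymp\|x\|_{H^{-1}_{per}}$ (cf.~\cite[Sect.~3.3]{Kir}). The space $H^1_{per}$ contains $C_c^\infty(0,2\pi)$, and its elements extend boundedly from $(0,2\pi)$ to $H^1(\R)$. Hence (A) and \eqref{eq:upper} hold with $a=1$.

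\subsection{Abel equations and higher derivatives}
For any $a>0$ let
\[
[Ax](t)=\frac1{\Gamma(a)}\int_0^t(t-r)^{a-1}x(r)\,dr,\qquad X=Y=L^2(0,1).
\]
If $v\in C_c^\infty(0,1)$, its right-sided fractional derivative $f$ of order $a$ vanishes on $[1,\infty)$ and satisfies $|\hat f(\xi)|=|\xi|^a|\hat v(\xi)|$ and $v=A^*(f|_{(0,1)})$. This gives (A). On $(0,1)$, the operator $A$ is the convolution with $t_+^{a-1}/\Gamma(a)$ times a smooth cut-off function that equals one on $[-1,1]$. The Fourier transform of this kernel is $O((1+|\xi|)^{-a})$, which gives \eqref{eq:upper}.

As an illustration, take the Haar basis, $w_k=1$ and a step function $\xdag$ with finitely many jumps. Each level contains a bounded number of non-zero coefficients, of size $O(2^{-j/2})$. So
\[
\|\xs-\xdag\|^q\le\Reg(\xs-\xdag)\le C\sum_{j\ge0}\min\{2^{-j/2},2^{ja}\delta\}^q\le C\delta^{q/(2a+1)}
\]
for all $a>0$ and $0<q\le1$. For $a=q=1$ the rate is $\delta^{1/3}$. The estimates stated in \cite[Thm.~3.6 and Prop.~4.2]{FH} give $\inf_n(n^{-1/2}+n^2\delta)\asymp\delta^{1/5}$ in this case.

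\subsection{Harmonic continuation}
Let $A:L^2(\Omega)\to L^2(\R^d)$ be the convolution with the Poisson kernel at height $\kappa>0$, so that $\widehat{Ax}(\xi)=e^{-\kappa|\xi|}\hat x(\xi)$. Then (B) and \eqref{eq:upper} hold with $m(r)=e^{\kappa r}$. All elements of $\ran(A^*)$ are real analytic. The range inclusion thus fails for every $u_k$ that vanishes on a non-empty open subset of $\Omega$, however smooth it is. Nevertheless, by Theorem~\ref{thm:opt}\,(i), every naturally ordered local basis attains the optimal logarithmic rate on $\K_\mu$.

\section{Bases without localization}\label{sec:nonlocal}

We return to an abstract space $X$ and ask what a small amount of smoothness achieves by itself. Let $w_k=1$. Let $\{e_k\}_{k\in\N}$ be a second orthonormal basis, generating the Hilbert scale $\|x\|_r^2=\sum_kk^{2r}\langle x,e_k\rangle^2$, and suppose that
\begin{equation}\label{eq:scale}
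\|Ax\|\asymp\|x\|_{-\nu}\qquad\text{for some }\nu>0.
\end{equation}
Here $\nu$ corresponds to $a/d$. For $0<s\le\nu$ we say that $\{u_k\}$ \emph{has smoothness $s$} if
\begin{equation}\label{eq:smooth}
\|v\|_s\le Cn^s\|v\|\qquad\text{for all }n\in\N\text{ and }v\in\spn\{u_1,\dots,u_n\}.
\end{equation}
This is the analogue of \eqref{eq:bern}.

\begin{theorem}\label{thm:nonlocal}
Let \eqref{eq:scale} hold, let $0<s\le\nu$ and $\mu>1/q$, and put
\[
D=\mu+\nu-\frac12+\Big(\frac1q-\frac12\Big)\Big(\frac\nu s-1\Big).
\]
\begin{itemize}
\item[(i)] Every basis of smoothness $s$ satisfies $e_*(\delta,\K_\mu)\le C\delta^{(\mu q-1)/D}$ for $\delta\le1$.
\item[(ii)] There are a basis of smoothness $s$ and an element $\xdag\in\K_\mu$ with the following property. For every small $\delta$ there are admissible data $\yd$ such that
\[
\Reg(\xad-\xdag)\ge c\,\delta^{(\mu q-1)/D}\qquad\text{for all }\alpha>0\text{ and all minimizers }\xad.
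\]
\end{itemize}
\end{theorem}

\begin{proof}
Put $b=1/q-1/2$, so that $D=\mu-1/q+\nu(1+b/s)$.

(i) Let $h\in\M$. By duality, \eqref{eq:smooth} gives $(\sum_{k\le n}h_k^2)^{1/2}\le Cn^s\|h\|_{-s}$. We combine this with $\|h\|_{-s}\le\|h\|^{1-s/\nu}\|h\|_{-\nu}^{s/\nu}$, with $\|h\|^q\le\Reg(h)$, and with the inequalities of H\"older and Young:
\[
\sum_{k\le n}|h_k|^q\le Cn^{(b+s)q}\,\Reg(h)^{1-s/\nu}\|Ah\|^{qs/\nu}\le\tfrac14\Reg(h)+Cn^{q\nu(1+b/s)}\|Ah\|^q .
\]
So for $\xdag\in\K_\mu$, condition \eqref{eq:key} holds with $\eps=1/4$ and
\[
\psi(t)=C\inf_n\big(n^{1-\mu q}+n^{q\nu(1+b/s)}t^q\big).
\]
Lemma~\ref{lem:rate} and the choice $n=\lceil\delta^{-1/D}\rceil$ give the claim.

(ii) For $i\ge0$ let $n_i=2^i$, and let $I_i$ be the set of the $n_i$ even numbers in $(2n_i,4n_i]$. Put
\begin{equation}\label{eq:param}
N_i=4\lceil n_i^{1+b/s}\rceil+1,\qquad\vartheta_i=\arctan(2n_i^{-b}),
\end{equation}
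and $g_i=n_i^{-1/2}\sum_{k\in I_i}e_k$. The blocks $I_i\cup\{N_i\}$ are pairwise disjoint. Let $U$ be the orthogonal operator with
\[
Ug_i=\cos\vartheta_i\,g_i-\sin\vartheta_i\,e_{N_i},\qquad Ue_{N_i}=\sin\vartheta_i\,g_i+\cos\vartheta_i\,e_{N_i}
\]
which is the identity on the orthogonal complement of these planes. With $u_k=Ue_k$ we have
\begin{equation}\label{eq:rot}
e_{N_i}=\cos\vartheta_i\,u_{N_i}-n_i^{-1/2}\sin\vartheta_i\sum_{k\in I_i}u_k .
\end{equation}
If $v=v'+te_{N_i}$ with $v'\in\spn\{e_k:k\in I_i\}$, then
\[
\|Uv\|_s\le(4n_i)^s\|v\|+N_i^s\big(|t|+\sin\vartheta_i\|v'\|\big)\le C\|v\|_s,
\]
because $N_i^s\sin\vartheta_i\le Cn_i^s$. As $U$ preserves the blocks, it is bounded with respect to $\|\cdot\|_s$. This implies \eqref{eq:smooth}.

Let $c_i=(4n_i)^{-\mu}$ and define
\[
\xdag=\sum_ic_i\sum_{k\in I_i}u_k\in\K_\mu,\qquad z^{(i)}=\xdag+\frac{c_in_i^{1/2}}{\sin\vartheta_i}\,e_{N_i}.
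\]
By \eqref{eq:rot}, $z^{(i)}$ arises from $\xdag$ by deleting the coefficients on $I_i$ and inserting the coefficient $c_in_i^{1/q}/2$ at the index $N_i$. Therefore
\[
\Reg(\xdag)-\Reg(z^{(i)})=(1-2^{-q})c_i^qn_i,\qquad\|A(z^{(i)}-\xdag)\|\le Cc_in_i^{1/q}N_i^{-\nu}\le C_2n_i^{-D}.
\]
For small $\delta$ let $i$ be minimal with $C_2n_i^{-D}\le\delta$, and put $\yd=Az^{(i)}$. Comparison with $z^{(i)}$ shows that $\Reg(\xad)\le\Reg(z^{(i)})$ for every $\alpha$. Hence
\[
\Reg(\xad-\xdag)\ge\Reg(\xdag)-\Reg(z^{(i)})\ge cn_i^{1-\mu q}\ge c\,\delta^{(\mu q-1)/D}.\qedhere
\]
\end{proof}

\begin{remark}
For $s=\nu$ the exponent is that of Theorem~\ref{thm:opt}\,(i). For $s<\nu$ it is strictly smaller, and it tends to zero as $s\to0$. The basis in (ii) consists of finite linear combinations of the $e_k$, so it lies in $\ran(A^*)$. The range inclusions are thus neither necessary nor sufficient for the rate of the diagonal problem.
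\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{The constants of Flemming and Gerth}
Let $q=1$, $w_k=1$ and $0<\zeta<1$. Denote by $\gamma_n(\zeta)$ the infimum of all $\gamma$ such that for each $\xi\in\{-1,0,1\}^n$ there is an $f\in Y^*$ with
\[
\|f\|\le\gamma,\qquad\langle A^*f,u_k\rangle=\xi_k\quad(k\le n),\qquad|\langle A^*f,u_k\rangle|\le\zeta\quad(k>n).
\]
These numbers determine the rate in \cite{FG}. In Section~5 of that paper it is asked whether $\zeta$ influences their growth. It does not for local bases, but it can in general.

\begin{proposition}
\begin{itemize}
\item[(i)] Let a naturally ordered basis satisfy Assumption~\ref{ass:basis}, and let Assumption~\ref{ass:op}\,(A) and \eqref{eq:upper} hold. Then $\gamma_n(\zeta)\asymp n^{a/d+1/2}$ for every fixed $\zeta\in(0,1)$.
\item[(ii)] Let \eqref{eq:scale} hold, and let $(\Gamma_n)$ be any positive sequence. There is an orthonormal basis such that $\gamma_n(\zeta)\le Cn^{\nu+1/2}$ for $\zeta\ge1/2$, whereas $\limsup_n\gamma_n(\zeta)/\Gamma_n=\infty$ for $\zeta<1/2$.
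\end{itemize}
\end{proposition}

\begin{proof}
(i) Take the substitute from the proof of Theorem~\ref{thm:main} with $\eps/(1-\eps)\le\zeta$. By \eqref{eq:sub}, the matrix $(\langle u_k-v_k,u_l\rangle)_{l,k}$ has norm at most $\eps$ on $\ell^\infty$. So there is a $t\in\R^n$ with $|t|_\infty\le1/(1-\eps)$ such that the first $n$ coefficients of $v=\sum_{k\le n}t_kv_k$ equal $\xi$. Its other coefficients have modulus at most $\zeta$. By \eqref{eq:bessel} and the Hahn--Banach theorem, $v=A^*f$ with
\[
\|f\|\le B\Big(\sum_{k\le n}t_k^2\sigma_k^{-2}\Big)^{1/2}\le Cn^{a/d+1/2}.
\]
Conversely, for $n\ge2$ let $M$ be maximal with $2M^d\le n$. Take the corresponding element $g$ from \eqref{eq:flat} and $\xi_k=\operatorname{sgn}g_k$. Then every admissible $f$ satisfies $M^d\le\langle A^*f,g\rangle\le C\|f\|M^{d/2-a}$.

(ii) We repeat the construction in the proof of Theorem~\ref{thm:nonlocal}\,(ii). In place of \eqref{eq:param} we take $\tan\vartheta_i=\frac12n_i^{-1/2}$ and distinct odd numbers $N_i>4n_i$ with $N_i^\nu/\Gamma_{4n_i}\to\infty$. Then \eqref{eq:rot} becomes
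\begin{equation}\label{eq:rot2}
\langle v,e_{N_i}\rangle=\cos\vartheta_i\Big(\langle v,u_{N_i}\rangle-\frac1{2n_i}\sum_{k\in I_i}\langle v,u_k\rangle\Big).
\end{equation}
Given $\xi$, put
\[
v=\sum_{k\le n}\xi_ku_k+\sum_{i:\,N_i>n}\Big(\frac1{2n_i}\sum_{k\in I_i,\ k\le n}\xi_k\Big)u_{N_i}.
\]
The coefficients of $v$ beyond the index $n$ have modulus at most $1/2$, and $\|v\|^2\le2n$. By \eqref{eq:rot2}, $v$ is orthogonal to all $e_{N_i}$ with $N_i>n$, so it lies in $\spn\{e_1,\dots,e_{2n}\}$. By \eqref{eq:scale}, $v=A^*f$ with $\|f\|\le C\|v\|_\nu\le Cn^{\nu+1/2}$.

For $\zeta<1/2$, take $n=4n_i$ and $\xi=(1,\dots,1)$. Then \eqref{eq:rot2} shows that every admissible $f$ satisfies
\[
\cos\vartheta_i\,(\tfrac12-\zeta)\le|\langle A^*f,e_{N_i}\rangle|\le CN_i^{-\nu}\|f\|.
\]
Hence $\gamma_{4n_i}(\zeta)\ge c(\frac12-\zeta)N_i^\nu$.
\end{proof}

\subsection{Nonlinear operators}
Let $F:\mathcal D\subset L^2(\Omega)\to Y$ be nonlinear, let $\xdag\in\mathcal D\cap\M$, and let Assumption~\ref{ass:basis} hold. Following \cite[Sect.~5]{AHR}, suppose that
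\[
\|A(x-\xdag)\|\le\phi(\|F(x)-F(\xdag)\|)\qquad\text{for all }x\in\mathcal D,
\]
where $\phi$ is concave, increasing and continuous with $\phi(0)=0$. Here $A$ is any linear operator satisfying Assumption~\ref{ass:op}, such as a suitable linearization of $F$ or the embedding into $H^{-a}$. Then \eqref{eq:mainvi} gives a variational inequality for $F$ on $\mathcal D\cap\M$ with the concave function $C\omega_\sigma\circ\phi$. The argument for \eqref{eq:sdp} in the proof of Lemma~\ref{lem:rate} does not use linearity. Consequently
\[
\Reg(\xad-\xdag)\le C\omega_\sigma(\phi(\delta))
\]
whenever the Tikhonov functionals for $F$ have minimizers in $\mathcal D$ and $\alpha$ satisfies the analogue of \eqref{eq:sdp}. No range inclusion for a derivative of $F$ is required.

\end{document}
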